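\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\dw}{\,\underline{dw}}
\newcommand{\Rs}{\mathcal{R}_\sigma^*}

\title{\textbf{Sharp Decay Thresholds for Infinite-Width Neural Networks with Finitely Many Neurons per Direction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonzero shallow network that is integrable on $\R^d$, $d\ge2$, must use a set of directions of positive measure. It may still use only finitely many biases in each direction. We ask how fast a network can decay at infinity when it has at most $n$ neurons per direction, with biases and coefficients depending on the direction in an arbitrary measurable way.

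For ReLU the answer is exact for all $n$ and $d$. Integrability requires $n\ge d+2$. In even dimension, the best rate is $|x|^{-(n-2)}$. In odd dimension there is a gap: the rate $|x|^{-\kappa}$ with $\kappa=\frac12n(n-d+2)-2$ is achieved by a network with unbounded support, while any better power forces compact support. The compactly supported networks are classified: their biases are the roots of a hyperbolic polynomial and their coefficients are the residues of a rational function. The quadratic exponent comes from B\'ezout's theorem. The same thresholds hold for Softplus, GELU and SiLU, with the Schwartz class in place of compact support.
\end{abstract}

\section{Introduction}

An infinite-width shallow network is a superposition
\[
f(x)=\Rs\mu(x)=\int_{\Sd\times\R}\sigma(\langle w,x\rangle-b)\,d\mu(w,b)
\]
of neurons with direction $w$ and bias $b$. Such superpositions underlie the approximation theory of Barron spaces \cite{barron,bach}. Their weights can be recovered with the ridgelet and Radon transforms \cite{sonoda,ongie,parhi}.

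Dus \cite{dus} recently studied the networks that decay at infinity, in the sense that $(1+|x|)^pf$ is integrable. He showed that their canonical weight measure has an absolutely continuous angular marginal, and so splits into one measure on the bias line for almost every direction. Under a parity assumption on $\sigma$, he also showed that this measure has minimal norm among those with an absolutely continuous marginal. Thus decay is incompatible with sparsity in the direction. This says nothing about sparsity in the bias, and leads to the question studied here:
\begin{center}
\emph{How much decay can be obtained with $n$ neurons per direction?}
\end{center}

Compactly supported examples exist. In odd dimension, Wojtowytsch \cite{woj} computed the radial ReLU bump function of least norm, and it uses $d+2$ hyperplanes in each direction. In integral geometry, the projections of the numerical measure of a matrix are B-splines whose knots are the eigenvalues of a Hermitian pencil \cite{gallay}.

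The known rigidity results assume much more than polynomial decay. Helgason's support theorem requires decay faster than every power, and fails under any fixed power \cite[Chap.~I]{helgason}. The reason is that a fixed power corresponds to only finitely many moment conditions; see Madych and Solmon \cite{madych}. Closest to our work is a theorem of Boman \cite{boman1,boman2}: if the Radon transform of a nonzero compactly supported distribution is carried by the supporting planes of a convex body, so by two hyperplanes per direction, then the body is an ellipsoid. The survey \cite{survey} describes related results. The idea of turning moment conditions into algebraic equations for the hyperplanes comes from Boman's proof, and has an older counterpart in the converse of Abel's theorem \cite{griffiths,henkin}. We use it in Lemma~\ref{lem:rational}. Our main task is to find exactly how much decay makes such rigidity hold. To our knowledge, this has not been considered before.

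\paragraph{Contributions.}
Let $\alpha$ be the order of the activation ($\alpha=2$ for ReLU), and put $s=d+\alpha$. A nonzero integrable network needs $n\ge s$ neurons per direction. For such $n$ we prove the following.
\begin{enumerate}
\item \textbf{A Linear Threshold in Even Dimension:} The space $L^1_p(\R^d)$ contains a nonzero network with at most $n$ neurons per direction if and only if $p<n-s$ (Theorem~\ref{th:even}).

\item \textbf{A Quadratic Threshold and a Classification in Odd Dimension:} Set
\begin{equation}\label{eq:pn}
p_n:=\Big\lfloor\frac{n(n-s)}2\Big\rfloor+2n-s .
\end{equation}
Every nonzero network in $L^1_{p_n}(\R^d)$ with at most $n$ neurons per direction is given by the residues of a rational function with hyperbolic denominator (Theorem~\ref{th:odd}). Conversely, every network of this form is compactly supported or of Schwartz class, depending on the activation (Proposition~\ref{prop:hyp}). The biases are not assumed to be bounded or continuous.

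\item \textbf{Extremal Networks:} In odd dimension, whenever $n(n-s)$ is even, we construct a network with $n$ neurons per direction that is $O(|x|^{-d-p_n})$ and does not belong to $L^1_{p_n}$ (Theorem~\ref{th:sharp}). The parity condition is automatic when $\alpha$ is even. When $d$, $\alpha$ and $n$ are all odd, we only locate the threshold between $p_{n-1}$ and $p_n$.
\end{enumerate}
For example, with eleven ReLU neurons per direction, the best rate in $\R^2$ or $\R^4$ is $|x|^{-9}$. In $\R^3$, the best rate short of compact support is $|x|^{-53}$.

\paragraph{Organization of the Paper.}
Section~\ref{sec:fibers} defines the directional width and relates the fiber measures to the spectrum and decay of the network. Section~\ref{sec:even} settles even dimensions. The remaining sections concern odd dimensions. Section~\ref{sec:rational} introduces the rational function attached to a network, Section~\ref{sec:odd} proves the rigidity theorem, and Section~\ref{sec:sharp} shows that it is sharp. Appendix~\ref{sec:app} states the classical results that we use.

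\subsection{Notations and Conventions}
Throughout, $d\ge2$, and $\underline{dw}$ is the uniform probability measure on $\Sd$. We use $\widehat u(\xi)=\int u(x)e^{-i\langle\xi,x\rangle}dx$ and $c_d=|\Sd|/(2(2\pi)^{d-1})$. As in \cite{dus}, for $p\ge0$ we write $L^1_p=L^1(\R^d;(1+|x|)^pdx)$, and $\mathcal M_p$ for the real measures on $\Sd\times\R$ with $\int(1+|b|)^pd|\mu|<\infty$. The image of $\mu$ under $(w,b)\mapsto(-w,-b)$ is $I\mu$. For a polynomial $P(\xi,t)$ on $\R^d\times\R$, we put $\widetilde P(\xi)=P(\xi,1)$.

The moments $m_k=\sum_ja_jb_j^k$ of a measure $\sum_{j=1}^na_j\delta_{b_j}$ with distinct $b_j$ satisfy
\begin{equation}\label{eq:hankel}
\det(m_{k+l})_{0\le k,l<n}=\prod_ja_j\prod_{j<k}(b_j-b_k)^2 ,
\end{equation}
and the measure is zero if $m_0=\dots=m_{n-1}=0$. Both facts follow from Vandermonde's formula.

\section{Directional Width and the Canonical Fiber Measures}\label{sec:fibers}

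\begin{hypothesis}[Activations with Even Regularized Spectrum]\label{hyp}
The function $\sigma:\R\to\R$ is continuous, and for some integer $\alpha\ge1$ the derivative $g=D^\alpha\sigma$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $\alpha\ge2$ and $g$ is a nonzero multiple of $\delta_0$;
\item[(b)] $g$ is an even Schwartz function and $\widehat g$ has no real zero.
\end{enumerate}
\end{hypothesis}

This hypothesis is in force from now on, and $s:=d+\alpha$. Put $\sigma_\alpha(t)=t_+^{\alpha-1}/(\alpha-1)!$. Then $\sigma-g*\sigma_\alpha$ is a polynomial of degree less than $\alpha$, so $|\sigma(t)|\le C(1+|t|)^{\alpha-1}$. Since $\widehat g$ is even, $\xi\mapsto\widehat g(|\xi|)$ is a constant or a Schwartz function on $\R^d$.

\begin{remark}[Examples]
Case (a) contains ReLU, Leaky ReLU and the absolute value ($\alpha=2$), and the powers $t_+^k$ ($\alpha=k+1$). For case (b), let $h(\rho)=\pi\rho/\sinh(\pi\rho)$. The sigmoid ($\alpha=1$) and Softplus ($\alpha=2$) have $\widehat g=h$. SiLU ($\alpha=2$) has $\widehat g=h-\rho h'>0$, and GELU ($\alpha=2$) has $\widehat g=(1+\rho^2)e^{-\rho^2/2}$. Activations without the parity property, such as ELU, are not treated here.
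\end{remark}

\begin{definition}[Directional Width]
A \emph{network} is a function $f=\Rs\mu$ with $\mu\in\mathcal M_{\alpha-1}$. It is \emph{directionally finite} if $\mu$ can be chosen concentrated on a Borel set $\Sigma=-\Sigma$ whose fibers $\Sigma_w=\{b:(w,b)\in\Sigma\}$ are finite for almost every $w$. It has \emph{directional width at most $n$} if one can arrange $\#\Sigma_w\le n$ for almost every $w$.
\end{definition}

The symmetry of $\Sigma$ means that we count the hyperplanes orthogonal to $w$, whatever their orientation. All the examples constructed below have compactly supported weight measures, which lie in every $\mathcal M_p$. Our thresholds are therefore unchanged if one also requires $\mu\in\mathcal M_p$, as in \cite{dus}.

The next two lemmas are versions of the spectral characterization in \cite[Section~6]{dus}. We prove them because our assumptions on $\mu$ and $\sigma$ are different.

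\begin{lemma}[Analysis]\label{lem:analysis}
Let $f=\Rs\mu$ be a network in $L^1_p$, and set
\[
\nu=\tfrac12\big(\mu+(-1)^\alpha I\mu\big),\qquad \Phi(\xi)=c_d\,\widehat f(\xi)/\widehat g(|\xi|).
\]
Then $\Phi\in C^{\lfloor p\rfloor}(\R^d)$ and $\nu=\nu_w\dw$, where for almost every $w$,
\begin{equation}\label{eq:fiber}
\widehat{\nu_w}(\rho)=(i\rho)^\alpha|\rho|^{d-1}\Phi(\rho w)\qquad(\rho\in\R).
\end{equation}
In particular, $\nu$ depends only on $f$. If $\mu$ is concentrated on $\Sigma=-\Sigma$, then almost every $\nu_w$ is concentrated on $\Sigma_w$.
\end{lemma}

\begin{proof}
The regularity of $\Phi$ follows from that of $\widehat f$. Given $A\in C^\infty(\Sd)$ and $\psi\in C_c^\infty(0,\infty)$, define $\phi\in\mathcal S(\R^d)$ by $\widehat\phi(-\rho w)=A(w)\psi(\rho)$ for $\rho>0$. Away from the origin, $\widehat\sigma=\widehat g/(i\rho)^\alpha$. The Fourier slice theorem and the parity of $\widehat g$ therefore give
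\[
\int\phi(x)\sigma(\langle w,x\rangle-b)\,dx=J(w,b)+(-1)^\alpha J(-w,-b),
\]
where
\[
J(w,b)=\frac{A(w)}{2\pi}\int_0^\infty\frac{\widehat g(\rho)}{(i\rho)^\alpha}e^{-i\rho b}\psi(\rho)\,d\rho .
\]
By Fubini's theorem, $\int f\phi=2\int J\,d\nu$. By Parseval's formula,
\[
\int f\phi=\frac{c_d}\pi\int_{\Sd}\int_0^\infty\rho^{d-1}\widehat f(\rho w)A(w)\psi(\rho)\,d\rho\dw .
\]
Since $\psi$ is arbitrary, we obtain for every $\rho>0$
\[
\int A(w)e^{-i\rho b}\,d\nu(w,b)=(i\rho)^\alpha\rho^{d-1}\int_{\Sd}A(w)\Phi(\rho w)\dw .
\]
Disintegrate $\nu$ over $\underline{dw}+\lambda$, where $\lambda$ is the singular part of the angular marginal of $|\nu|$. Since $A$ is arbitrary, for all rational $\rho>0$ we get \eqref{eq:fiber} for $\underline{dw}$-almost every $w$, and $\widehat{\nu_w}(\rho)=0$ for $\lambda$-almost every $w$. Continuity and complex conjugation extend both identities to all real $\rho$. In particular the singular part of $\nu$ vanishes. The last assertion holds because $\nu$ is concentrated on $\Sigma$.
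\end{proof}

\begin{lemma}[Synthesis]\label{lem:synthesis}
Let $\nu=\nu_w\dw$ be a finite real measure with compact support. Assume that $I\nu=(-1)^\alpha\nu$ and that $\int b^k\,d\nu_w=0$ for $0\le k<\alpha$ and almost every $w$. Define $\Phi$ by \eqref{eq:fiber} with $\rho>0$. Then $c_d^{-1}\widehat g(|\xi|)\Phi(\xi)$ is integrable, and its inverse Fourier transform is $\Rs\nu$.
\end{lemma}

\begin{proof}
By the moment conditions, $\sigma_\alpha*\nu_w$ has compact support and $v_w:=\sigma*\nu_w=g*(\sigma_\alpha*\nu_w)$. Hence $\widehat{v_w}=\widehat g\,\widehat{\nu_w}/(i\rho)^\alpha$. Taylor's formula gives $|\widehat{\nu_w}(\rho)|\le C\|\nu_w\|_{\mathrm{TV}}\min(1,|\rho|^\alpha)$. In both cases of Hypothesis~\ref{hyp}, it follows that $|\widehat{v_w}(\rho)|\le C\|\nu_w\|_{\mathrm{TV}}(1+|\rho|)^{-2}$. Also $\widehat{v_{-w}}(-\rho)=\widehat{v_w}(\rho)$. Fourier inversion now yields the absolutely convergent integral
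\[
\Rs\nu(x)=\int_{\Sd}v_w(\langle w,x\rangle)\dw
=\frac1\pi\int_{\Sd}\int_0^\infty\widehat g(\rho)\Phi(\rho w)e^{i\rho\langle w,x\rangle}\rho^{d-1}\,d\rho\dw .
\]
This is the claim in polar coordinates, since $\pi|\Sd|=c_d(2\pi)^d$.
\end{proof}

To estimate our examples, we need a counterpart for atomic fibers of the range theorem in \cite{madych}.

\begin{lemma}[Decay Criterion]\label{lem:decay}
In Lemma~\ref{lem:synthesis}, assume that $\nu_w=\sum_{j=1}^na_j(w)\delta_{b_j(w)}$ with $a_j,b_j\in C^\infty(\Sd)$. Assume also that there are a polynomial $T$ and an integer $K\ge0$ such that $(\Phi-T)(\rho w)=O(\rho^K)$ as $\rho\to0^+$, for every $w$. Then
\[
|\Rs\nu(x)|\le C(1+|x|)^{-d-K}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:synthesis}, $\Rs\nu$ is bounded, so we may take $|x|$ large. Let $\chi\in C_c^\infty(\R^d)$ equal $1$ near $0$, and put $\psi_l(\xi)=\chi(2^{-l}\xi)-\chi(2^{1-l}\xi)$. For $\xi\ne0$,
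\[
\Phi=\chi T+\sum_{l\le0}\psi_l\,(\Phi-T)+\sum_{l\ge1}\psi_l\,\Phi .
\]
We multiply each term by $\widehat g(|\xi|)$ and estimate its inverse Fourier transform. The first term gives a Schwartz function. Fix an integer $N>d+K$.

\paragraph{Step 1: Low frequencies.}
The function $\rho^{s-1}(\Phi-T)(\rho w)=i^{-\alpha}\widehat{\nu_w}(\rho)-\rho^{s-1}T(\rho w)$ is smooth on $[0,\infty)\times\Sd$ and vanishes to order $s-1+K$ at $\rho=0$. So $\Phi-T$ is $\rho^K$ times a smooth function of $(\rho,w)$. Consequently $|\partial^\beta(\Phi-T)(\xi)|\le C_\beta|\xi|^{K-|\beta|}$ on bounded sets. Integration by parts bounds the contribution of the index $l\le0$ by $C2^{l(d+K)}(1+2^l|x|)^{-N}$. These bounds sum to $O(|x|^{-d-K})$.

\paragraph{Step 2: High frequencies.}
Extend $a_j$ and $b_j$ to positively homogeneous functions of degrees $1-s$ and $1$, so that $\Phi=i^{-\alpha}\sum_ja_je^{-ib_j}$. Substitute $\xi=2^l\zeta$. The contribution of the index $l\ge1$ becomes $2^{l(1-\alpha)}$ times a sum of $n$ oscillatory integrals with phases $2^l(\langle x,\zeta\rangle-b_j(\zeta))$. Their amplitudes are supported in a fixed annulus and are bounded in $C^N$ uniformly in $l$. For $|x|\ge1+2\max_j\|\nabla b_j\|_\infty$, the gradients of the phases have length at least $2^{l-1}|x|$. Integration by parts gives the bound $C(2^l|x|)^{-N}$, and these bounds sum to $O(|x|^{-N})$.
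\end{proof}

\section{The Linear Threshold in Even Dimension}\label{sec:even}

When $d$ is even, the factor $|\rho|^{d-1}$ in \eqref{eq:fiber} is not smooth, whereas the transform of a finitely supported measure is entire. This mismatch decides the problem.

\begin{theorem}[Optimal Decay in Even Dimension]\label{th:even}
Let $d$ be even. If a nonzero network of directional width at most $n$ belongs to $L^1_p$, then $p<n-s$. Conversely, for every $n\ge s$ there is a nonzero network of directional width at most $n$ with $|f(x)|\le C(1+|x|)^{-d-(n-s)}$.
\end{theorem}

\begin{proof}
Let $q=\lfloor p\rfloor$, and let $\tau_w$ be the Taylor polynomial of degree $q$ of $\rho\mapsto\Phi(\rho w)$ at $0$. By \eqref{eq:fiber},
\[
\widehat{\nu_w}(\rho)=\operatorname{sgn}(\rho)\,i^\alpha\rho^{s-1}\tau_w(\rho)+o(|\rho|^{s-1+q}).
\]
The Taylor polynomial of degree $s-1+q$ of the entire function $\widehat{\nu_w}$ thus equals both $i^\alpha\rho^{s-1}\tau_w$ and its opposite. Hence the first $s+q$ moments of $\nu_w$ vanish. If $n\le s+q$, then almost every $\nu_w$ is zero, and $f=0$. Therefore $q\le n-s-1$, that is, $p<n-s$.

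For the converse, let $B$ be a monic polynomial of degree $n$ whose roots are real, simple and symmetric about $0$. Put
\[
\nu_w=A(w)\sum_{B(b)=0}\frac{\delta_b}{B'(b)},
\]
where $A(w)=1$ if $n-1-\alpha$ is even and $A(w)=w_1$ otherwise. Since $B'(-b)=(-1)^{n-1}B'(b)$, we have $I\nu=(-1)^\alpha\nu$. Since $\int(t-b)^{-1}d\nu_w(b)=A(w)/B(t)=O(t^{-n})$, the moments of order at most $n-2$ vanish. So $\Phi$ is not identically zero and $\Phi(\rho w)=O(\rho^{n-s})$. Apply Lemma~\ref{lem:decay} with $T=0$ and $K=n-s$.
\end{proof}

\section{Rational Fiber Transforms and Hyperbolic Networks}\label{sec:rational}

In this section $d\ge3$ is odd. Given finitely supported fibers $\nu_w=\sum_ja_j(w)\delta_{b_j(w)}$, we define $\nu_\xi=\sum_ja_j(\xi)\delta_{b_j(\xi)}$ for $\xi=\lambda w$, $\lambda>0$, by
\[
a_j(\lambda w)=\lambda^{1-s}a_j(w),\qquad b_j(\lambda w)=\lambda b_j(w).
\]
Let $m_k(\xi)$ be the moments of $\nu_\xi$. Then $M_k:=m_{s-1+k}$ is positively homogeneous of degree $k$. Since $|\rho|^{d-1}=\rho^{d-1}$, formula \eqref{eq:fiber} becomes
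\begin{equation}\label{eq:fiberodd}
\sum_ja_j(\xi)e^{-i\rho b_j(\xi)}=i^\alpha\rho^{s-1}\Phi(\rho\xi)\qquad(\rho\in\R)
\end{equation}
for almost every $\xi$. Exceptional null sets will always be taken to be cones.

\begin{lemma}[Moment Conditions]\label{lem:moments}
Let $f\in L^1_p$ be a directionally finite network. Then $m_0=\dots=m_{s-2}=0$ almost everywhere, so almost every nonzero fiber has at least $s$ atoms. For $0\le k\le p$, the function $M_k$ agrees almost everywhere with a real homogeneous polynomial of degree $k$.
\end{lemma}

\begin{proof}
Compare the Taylor expansions of the two sides of \eqref{eq:fiberodd} at $\rho=0$, using $\Phi\in C^{\lfloor p\rfloor}(\R^d)$.
\end{proof}

We collect the moments in the Cauchy transform of the fibers,
\begin{equation}\label{eq:G}
G(\xi,t):=\sum_j\frac{a_j(\xi)}{t-b_j(\xi)}=\sum_{k\ge0}M_k(\xi)\,t^{-s-k}.
\end{equation}
The series converges for $|t|>\max_j|b_j(\xi)|$, and $G$ is positively homogeneous of degree $-s$ in $(\xi,t)$.

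\begin{lemma}[Rationality]\label{lem:rational}
Let $n\ge s$ and let $f\in L^1_{2n-s}$ be a directionally finite network. Assume that $\nu_w$ has at most $n$ atoms almost everywhere, and exactly $n$ atoms on a set of positive measure. Then there are an integer $e\ge0$ and coprime real homogeneous polynomials $P(\xi,t)$ and $Q(\xi,t)$, of degrees $n+e$ and $n+e-s$, such that:
\begin{enumerate}
\item $P=P_0(\xi)t^n+P_1(\xi)t^{n-1}+\dots+P_n(\xi)$ with $P_0\ne0$, and $\deg_tQ\le n-s$.
\item For almost every $\xi$, we have $G(\xi,\cdot)=Q(\xi,\cdot)/P(\xi,\cdot)$, the polynomial $P(\xi,\cdot)$ has the $n$ simple real roots $b_j(\xi)$, and $a_j(\xi)=(Q/\partial_tP)(\xi,b_j(\xi))\neq0$.
\item The polynomials $P_0,\dots,P_n$ have no common nonconstant factor.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moments}, the moments $m_0,\dots,m_{2n-1}$ are polynomials in $\xi$. The determinant \eqref{eq:hankel} is then a polynomial which is nonzero on a set of positive measure, hence almost everywhere. So almost every fiber has exactly $n$ atoms.

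Write $\prod_j(t-b_j)=t^n+\sum_{l<n}\gamma_lt^l$. Multiplying by $t^k$ and integrating against $\nu_\xi$ gives
\[
\sum_{l<n}m_{k+l}\,\gamma_l=-m_{k+n}\qquad(0\le k<n).
\]
By Cramer's rule, the $\gamma_l$ are rational in $\xi$. The product $G\prod_j(t-b_j)$ is a polynomial in $t$. By \eqref{eq:G}, its coefficients are polynomials in the $\gamma_l$ and in $m_0,\dots,m_{n-1}$. Thus $G$ agrees, for almost every $\xi$, with a real rational function. Write it as $Q/P$ in lowest terms.

The homogeneity of $G$ and the uniqueness of the reduced form show that $P(\lambda\xi,\lambda t)$ is a constant multiple of $P(\xi,t)$ for each $\lambda>0$. Hence $P$ and $Q$ are homogeneous, and $\deg Q=\deg P-s$. Their resultant in $t$ is a nonzero polynomial, so $P(\xi,\cdot)$ and $Q(\xi,\cdot)$ are coprime for almost every $\xi$. Since $G(\xi,\cdot)$ has exactly $n$ poles, all simple, and is $O(t^{-s})$, we obtain the first two assertions.

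Finally, expanding $Q=PG$ with \eqref{eq:G} expresses the coefficients of $Q$ as linear combinations of $P_0,\dots,P_n$ with the polynomial coefficients $m_0,\dots,m_{n-1}$. A common factor of the $P_j$ would therefore divide both $P$ and $Q$.
\end{proof}

Note that $e=\deg P_0$. The case $e=0$ gives the following class.

\begin{definition}[Hyperbolic Networks]\label{def:hyp}
Let $P(\xi,t)$ be a square-free real homogeneous polynomial of degree $n\ge s$ with $P(0,1)=1$. Assume that $P$ is \emph{hyperbolic}, meaning that $P(w,\cdot)$ has only real roots for every $w\in\Sd$. Let $Q\ne0$ be a real homogeneous polynomial of degree $n-s$, coprime to $P$. For almost every $w$ the roots are simple, and we set
\begin{equation}\label{eq:residue}
\nu_w=\sum_{P(w,b)=0}\frac{Q(w,b)}{\partial_tP(w,b)}\,\delta_b .
\end{equation}
If $\int\|\nu_w\|_{\mathrm{TV}}\dw<\infty$, we call $\Rs(\nu_w\dw)$ a \emph{hyperbolic network} of degree $n$.
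\end{definition}

The contour integral in the next proof is the classical one from the theory of hyperbolic equations \cite{abg}.

\begin{proposition}[Localization of Hyperbolic Networks]\label{prop:hyp}
A hyperbolic network of degree $n$ is nonzero. It is compactly supported in case (a) of Hypothesis~\ref{hyp}, and is a Schwartz function in case (b). It determines the pair $(P,Q)$, and its directional width is exactly $n$.
\end{proposition}

\begin{proof}
Since $P$ is homogeneous and monic in $t$, its roots satisfy $|t|\le C|\xi|$ for all $\xi\in\CC^d$. So $\nu$ has compact support. The rational function $Q/\partial_tP$ is homogeneous of degree $1-s\equiv\alpha\pmod 2$, so $I\nu=(-1)^\alpha\nu$. The Cauchy transform of $\nu_w$ is $Q/P=O(t^{-s})$, so $m_0=\dots=m_{s-2}=0$. Thus Lemma~\ref{lem:synthesis} applies, and $\Phi\neq0$ because $\nu\ne0$. By \eqref{eq:fiberodd}, for almost every $\xi$,
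\[
i^\alpha\Phi(\xi)=\frac1{2\pi i}\oint\frac{Q(\xi,t)}{P(\xi,t)}e^{-it}\,dt ,
\]
where the contour encloses all the roots.

On the circle $|t|=C|\xi|+1$ we have $|P|\ge1$. So the integral defines an entire function of $\xi\in\CC^d$ of exponential type. For real $\xi$ the roots are real, and we may use the rectangle with vertices $\pm(C|\xi|+1)\pm i$. There $|P|\ge1$ and $|e^{-it}|$ is bounded, so the integral has polynomial growth on $\R^d$. By Theorem~\ref{th:pws}, $\Phi=\widehat u$ for a compactly supported distribution $u$. The network is a multiple of $u$ in case (a), and the convolution of $u$ with a Schwartz function in case (b).

By Lemma~\ref{lem:analysis}, every representing measure has the symmetrization $\nu$. Almost every $\nu_w$ has $n$ atoms, and $\nu$ determines $Q/P$. This proves the last assertion.
\end{proof}

\begin{remark}[Existence in Every Degree]\label{rem:radial}
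Let $B$ be a monic real polynomial of degree $n$ with $B(-t)=(-1)^nB(t)$. Then
\[
B^h(\xi,t):=|\xi|^nB(t/|\xi|)
\]
is a homogeneous polynomial with $B^h(0,1)=1$. If the roots of $B$ are real and simple, then $(P,Q)=(B^h,\xi_1^{n-s})$ defines a hyperbolic network. So every degree $n\ge s$ occurs. More generally, the integrability condition in Definition~\ref{def:hyp} is automatic when the roots of $P(w,\cdot)$ are simple for all $w$.
\end{remark}

\section{The Quadratic Threshold in Odd Dimension}\label{sec:odd}

Lemma~\ref{lem:rational} needs only linearly many moments, but it allows a nonconstant leading coefficient $P_0$. Over the zeros of $P_0$, real or complex, some biases escape to infinity. We now show that enough decay excludes this.

\begin{theorem}[Rigidity in Odd Dimension]\label{th:odd}
Let $d\ge3$ be odd, let $n\ge s$, and define $p_n$ by \eqref{eq:pn}. Every nonzero network $f\in L^1_{p_n}$ of directional width at most $n$ is hyperbolic, of degree at most $n$. In particular, $f$ is compactly supported in case (a) of Hypothesis~\ref{hyp}, and is a Schwartz function in case (b).
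\end{theorem}

\begin{proof}
We use the width bound only through the fact that almost every $\nu_w$ has at most $n$ atoms. By Lemma~\ref{lem:moments}, the essential supremum of the number of atoms is at least $s$. Since $p_n$ increases with $n$ for $n\ge s$, we may assume that this supremum equals $n$. Put $p=p_n\ge2n-s$, and take $P,Q,e$ from Lemma~\ref{lem:rational}. We will show that $e=0$.

\paragraph{Step 1: Exclusion of $e\ge2$.}
Suppose that $e\ge2$. The polynomials $\widetilde P$ and $\widetilde Q$ are coprime, and $\widetilde P=P_0+\dots+P_n$ vanishes to order $e$ at the origin. By Lemma~\ref{lem:moments}, $T=M_0+\dots+M_p$ is a polynomial. For almost every $\xi$, formula \eqref{eq:G} gives
\[
\frac{\widetilde Q(\lambda\xi)}{\widetilde P(\lambda\xi)}=\sum_{k\ge0}M_k(\xi)\lambda^k=T(\lambda\xi)+O(\lambda^{p+1})\qquad(\lambda\to0^+).
\]
So the polynomial $\widetilde Q-T\widetilde P$ is $O(\lambda^{p+1+e})$ along almost every ray. It therefore vanishes to order at least $p+1+e$ at the origin. By Lemma~\ref{lem:bezout},
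\[
e\,(p+1+e)\le(n+e)(n+e-s)=n(n-s)+e(2n-s)+e^2 .
\]
Hence
\[
p+1\le\frac{n(n-s)}e+2n-s\le\frac{n(n-s)}2+2n-s .
\]
As $p$ is an integer, this gives $p+1\le p_n$, a contradiction.

For $e=1$ this argument is too weak by a factor of about two. In that case we use the regularity of $\Phi$ away from the origin.

\paragraph{Step 2: If $e=1$, a single bias escapes to infinity.}
After a rotation, and after multiplying $P$ and $Q$ by a constant, we have $P_0=\xi_1$. For almost every $\xi$,
\[
0\le\sum_jb_j(\xi)^2=\Big(\frac{P_1}{\xi_1}\Big)^2-\frac{2P_2}{\xi_1}.
\]
Suppose that $\xi_1$ divides $P_1$. Then it divides $P_2$, since otherwise the right-hand side would be negative on an open set. So $\sum_jb_j^2$ is a polynomial. The elementary symmetric functions $(-1)^kP_k/\xi_1$ of the real numbers $b_j$ are then essentially bounded on bounded sets. Thus $\xi_1$ divides every $P_k$, contrary to Lemma~\ref{lem:rational}. Therefore $\xi_1$ does not divide $P_1$.

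By Fubini's theorem, we can choose $\eta\in\R^{d-1}$ with $P_1(0,\eta)\ne0$ such that \eqref{eq:fiberodd} and assertion 2 of Lemma~\ref{lem:rational} hold at $\xi(\tau)=(\tau,\eta)$ for almost every $\tau\in\R$. In the variable $z=1/t$, the equation $P(\xi(\tau),t)=0$ reads
\[
\tau+P_1(\xi(\tau))z+\dots+P_n(\xi(\tau))z^n=0 .
\]
By the implicit function theorem, it has a real analytic solution $z(\tau)=-\tau/P_1(0,\eta)+O(\tau^2)$. So one root, $b(\tau)=1/z(\tau)$, has a simple pole at $\tau=0$. The polynomial $P(\xi(0),\cdot)$ has degree $n-1$; choose a disc $|t|<r$ containing its roots. By Rouch\'e's theorem, the other $n-1$ roots of $P(\xi(\tau),\cdot)$ lie in this disc for small $\tau$.

The coefficient $a(\tau)=(Q/\partial_tP)(\xi(\tau),b(\tau))$ is meromorphic near $0$ and not identically zero. Let $N\in\mathbb Z$ be its order at $0$.

\paragraph{Step 3: Exclusion of $e=1$.}
We first bound $N$ from above. Regard $Q$ as a polynomial of formal degree $n-s$ in $t$. The resultant of $P$ and $Q$ in $t$ is the polynomial
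\[
R(\xi)=\xi_1^{\,n-s}\prod_{j=1}^nQ(\xi,b_j(\xi)),
\]
which is homogeneous of degree $(n-s)+n(n+1-s)$. It is nonzero at $\xi(\tau)$ for almost every $\tau$. Hence $|R(\xi(\tau))|\ge c|\tau|^{\deg R}$ for small $\tau$, with $c>0$. The $n-1$ factors that come from the bounded roots are bounded, so
\[
|Q(\xi(\tau),b(\tau))|\ge c'|\tau|^{n(n+1-s)} .
\]
Moreover, $\partial_tP(\xi(\tau),b(\tau))$ is $\tau$ times the product of the differences between $b(\tau)$ and the bounded roots. Its modulus is thus comparable to $|\tau|^{2-n}$. Therefore
\begin{equation}\label{eq:N}
N\le n(n+1-s)+n-2=n(n-s)+2n-2 .
\end{equation}

We now bound $N$ from below. By \eqref{eq:fiberodd} with $\rho=1$ and the residue theorem,
\[
a(\tau)e^{-ib(\tau)}=i^\alpha\Phi(\xi(\tau))-\frac1{2\pi i}\oint_{|t|=r}\frac{Q(\xi(\tau),t)}{P(\xi(\tau),t)}e^{-it}\,dt .
\]
This holds for almost every small $\tau$, and by continuity for every small $\tau\ne0$. The right-hand side is of class $C^p$ near $\tau=0$. The $k$-th derivative of the left-hand side is $h_ke^{-ib}$, where $h_0=a$ and $h_{k+1}=h_k'-ib'h_k$. Since $b'$ has a double pole, $h_k$ has order exactly $N-2k$ at $0$. Since $b$ is real, the boundedness of the $p$-th derivative forces
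\[
N\ge2p\ge n(n-s)-1+4n-2s\ge n(n-s)+2n-1 ,
\]
where we used $n\ge s$. This contradicts \eqref{eq:N}.

\paragraph{Step 4: Conclusion.}
We have $e=0$, and we normalize $P_0=1$. The roots of $P(w,\cdot)$ are real and simple for almost every $w$. So $P$ is square-free, and it is hyperbolic by the continuity of the roots. The finite measure $\nu$ is given by \eqref{eq:residue}, so $\Rs\nu$ is a hyperbolic network. By Lemmas~\ref{lem:analysis} and~\ref{lem:synthesis}, it has the same Fourier transform as $f$. Hence $f=\Rs\nu$, and Proposition~\ref{prop:hyp} gives the last assertion.
\end{proof}

For rapidly decreasing networks, no uniform bound on the fibers is needed.

\begin{corollary}[Classification of Rapidly Decreasing Networks]\label{cor:rapid}
Let $d\ge2$ be arbitrary. A nonzero network is directionally finite and belongs to $L^1_p$ for every $p$ if and only if $d$ is odd and the network is hyperbolic.
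\end{corollary}

\begin{proof}
Sufficiency is Proposition~\ref{prop:hyp}. For necessity, suppose first that $d$ is even. The proof of Theorem~\ref{th:even} shows that all moments of almost every $\nu_w$ vanish, so $f=0$.

Now let $d$ be odd. Choose $n\ge s$ such that $\nu_w$ has at most $n$ atoms on a set of positive measure. By Lemma~\ref{lem:moments}, the Hankel determinant of the moments of each size $k>n$ is a polynomial in $\xi$. It vanishes on a set of positive measure, hence identically. By \eqref{eq:hankel}, the fibers with exactly $k$ atoms form a null set. So almost every fiber has at most $n$ atoms, and the proof of Theorem~\ref{th:odd} applies.
\end{proof}

\begin{remark}[A Support Theorem with Finite Decay]
In case (a) and odd dimension, \eqref{eq:fiber} says that $\nu_w$ is a constant multiple of the $(s-1)$-th derivative of the classical Radon projection of $f$ in the direction $w$. A network of directional width at most $n$ thus has projections that are compactly supported splines with at most $n$ knots. In this class, Theorem~\ref{th:odd} replaces the rapid decay in Helgason's theorem by an explicit power, and it needs no bound on the position of the knots.
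\end{remark}

\section{Construction of Extremal Networks}\label{sec:sharp}

The proof of Theorem~\ref{th:odd} shows where to look for extremal examples. We take $P_0=|\xi|^2$, which has no zero on the real sphere, and arrange for equality in B\'ezout's bound.

\begin{theorem}[Sharpness of the Quadratic Threshold]\label{th:sharp}
Let $d\ge3$ be odd, let $n\ge s$, and assume that $n(n-s)$ is even. There is a network $f$ of directional width at most $n$, with biases and coefficients depending smoothly on the direction, such that
\[
|f(x)|\le C(1+|x|)^{-d-p_n}\qquad\text{and}\qquad f\notin L^1_{p_n}.
\]
In particular, $f$ belongs to $L^1_p$ for every $p<p_n$ and is not hyperbolic.
\end{theorem}

\begin{proof}
Put $K=p_n$, so that $2(K+2)=(n+2)(n+2-s)$. We construct real homogeneous polynomials $P$ and $Q$, of degrees $n+2$ and $n+2-s$, such that:
\begin{enumerate}
\item[(i)] $P$ has degree $n$ in $t$ with leading coefficient $|\xi|^2$, and $\deg_tQ\le n-s$;
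\item[(ii)] $P(w,\cdot)$ has $n$ simple real roots for every $w\in\Sd$;
\item[(iii)] $\widetilde Q=U\widetilde P+W\xi_1^{K+2}$, where $U$ and $W$ are real analytic near $0$ and $W(0)\ne0$.
\end{enumerate}
We use the notation $B^h$ of Remark~\ref{rem:radial} and write $\widetilde B(\xi)=B^h(\xi,1)$, so that $\widetilde B(0)=1$.

\paragraph{Step 1: The case where $n-s$ is even.}
Let $B$ be monic of degree $n$, with real simple roots symmetric about $0$. Put $k=(n+2-s)/2$ and
\[
P=|\xi|^2B^h-\varepsilon\,\xi_1^{n+2},\qquad Q=|\xi|^{2k}.
\]
Property (i) is clear. Property (ii) holds for small $\varepsilon>0$, because $P(w,t)=B(t)-\varepsilon w_1^{n+2}$. For (iii), raise the identity $|\xi|^2=(\widetilde P+\varepsilon\xi_1^{n+2})/\widetilde B$ to the power $k$. Since $k(n+2)=K+2$, the binomial formula gives (iii) with $W=(\varepsilon/\widetilde B)^k$.

\paragraph{Step 2: The case where $n-s$ is odd.}
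Now $n$ is even and $s$ is odd. Choose monic odd polynomials $B_1$ and $B_2$, of degrees $n-s$ and $s$, with real simple roots and with no common root other than $0$. Their product has a double root at $0$ and $n-2$ simple real roots. Fix a small $\gamma\ne0$ with sign opposite to that of $(B_1B_2)''(0)$. Then $B_1B_2+\gamma$ has $n$ simple real roots. Put $k=(n+2)/2$ and
\[
Q=|\xi|^2B_1^h-\varepsilon\,\xi_1^{n+2-s},\qquad P=Q\,B_2^h+\gamma|\xi|^{2k}.
\]
Again (i) is clear, and (ii) holds for small $\varepsilon>0$. Raise $|\xi|^2=(\widetilde Q+\varepsilon\xi_1^{n+2-s})/\widetilde B_1$ to the power $k$. Since $k(n+2-s)=K+2$, this gives
\[
|\xi|^{2k}=V\widetilde Q+(\varepsilon/\widetilde B_1)^k\,\xi_1^{K+2},
\]
with $V$ analytic near $0$. We have $V(0)=0$, because $k\ge2$ and $\widetilde Q(0)=0$. Hence
\[
\widetilde P=(\widetilde B_2+\gamma V)\,\widetilde Q+\gamma\,(\varepsilon/\widetilde B_1)^k\,\xi_1^{K+2}.
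\]
The factor $\widetilde B_2+\gamma V$ equals $1$ at the origin, and dividing by it gives (iii).

\paragraph{Step 3: The network and its decay.}
Define $\nu_w$ by \eqref{eq:residue}, and put $f=\Rs\nu$. By (ii), the ordered roots $b_j$ and the coefficients $a_j$ are smooth on the sphere. The zero set of $P$ is symmetric and $Q/\partial_tP$ is homogeneous of degree $1-s$. So $I\nu=(-1)^\alpha\nu$, and $f$ has directional width at most $n$. By (i), the Cauchy transform of the fibers is $Q/P=O(t^{-s})$, so $m_0=\dots=m_{s-2}=0$ and Lemma~\ref{lem:synthesis} applies.

By (i), we also have $\widetilde P(\lambda\xi)=\lambda^2|\xi|^2+O(\lambda^3)$. So \eqref{eq:G} and (iii) give, for every $\xi\ne0$,
\[
\sum_{l\ge0}M_l(\xi)\lambda^l=U(\lambda\xi)+W(0)\frac{\xi_1^{K+2}}{|\xi|^2}\,\lambda^K+O(\lambda^{K+1}).
\]
Thus $M_0,\dots,M_{K-1}$ are polynomials. The function $M_K$ is not, since $|\xi|^2$ does not divide $\xi_1^{K+2}$. By Lemma~\ref{lem:moments}, $f\notin L^1_K$. Finally, \eqref{eq:fiberodd} gives
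\[
i^\alpha\Phi(\xi)=\sum_{l\ge0}\frac{(-i)^{s-1+l}}{(s-1+l)!}\,M_l(\xi).
\]
So $\Phi$ differs from a polynomial by $O(|\xi|^K)$ at the origin, and Lemma~\ref{lem:decay} yields the stated bound.
\end{proof}

\begin{remark}[An Explicit Extremal ReLU Network]
Let $d\ge3$ and $n\ge d+2$ be odd, and let $T_n$ be the Chebyshev polynomial. In Step~1 we may take $B=2^{1-n}T_n$ and $\varepsilon=2^{-n}$, because $T_n$ takes each value in $(-1,1)$ at $n$ distinct real points. Up to a constant factor, the network is
\[
f(x)=\int_{\Sd}\ \sum_{b:\ 2T_n(b)=w_1^{n+2}}\frac{(\langle w,x\rangle-b)_+}{T_n'(b)}\ \dw .
\]
It has unbounded support and is $O(|x|^{-\kappa})$, where $\kappa=d+p_n=\frac12n(n-d+2)-2$. By Theorem~\ref{th:odd}, every ReLU network of directional width at most $n$ that is $O(|x|^{-\kappa'})$ for some $\kappa'>\kappa$ vanishes outside a ball.
\end{remark}

\appendix
\section{Classical Results from Fourier Analysis and Algebraic Geometry}\label{sec:app}

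\begin{theorem}[Paley--Wiener--Schwartz {\cite[Chap.~VII]{schwartz}}]\label{th:pws}
Let $F$ be entire on $\CC^d$, with $|F(\xi)|\le Ce^{C|\xi|}$ on $\CC^d$ and at most polynomial growth on $\R^d$. Then $F|_{\R^d}$ is the Fourier transform of a compactly supported distribution.
\end{theorem}

\begin{theorem}[Intersection Multiplicities {\cite[\S3.3 and \S5.3]{fulton}}]\label{th:fulton}
Let $F,H\in\CC[z_1,z_2]$ vanish at $0$ and have finitely many common zeros. Their intersection multiplicity at $0$ satisfies $I_0(F,H)=I_0(F,H-TF)$ for every polynomial $T$, and
\[
\operatorname{ord}_0F\cdot\operatorname{ord}_0H\le I_0(F,H)\le\deg F\cdot\deg H .
\]
\end{theorem}

\begin{lemma}[B\'ezout's Bound on the Order of Contact]\label{lem:bezout}
Let $F,H,T$ be polynomials on $\CC^d$, $d\ge2$, with $F$ and $H$ coprime. If $F$ and $H-TF$ vanish at $0$ to orders at least $e\ge1$ and $m\ge1$ respectively, then $em\le\deg F\cdot\deg H$.
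\end{lemma}

\begin{proof}
The set $Z=\{F=H=0\}$ has dimension at most $d-2$. The two-dimensional linear subspaces of $\CC^d$ containing a given nonzero vector form a family of dimension $d-2$. So the set of pairs $(\xi,\Pi)$, where $\Pi$ is such a subspace and $0\ne\xi\in Z\cap\Pi$, has dimension at most $2(d-2)$. This is the dimension of the Grassmannian of all $\Pi$. Hence a generic $\Pi$ meets $Z$ in a finite set. Restrict $F$, $H$ and $T$ to this plane. Orders of vanishing do not decrease and degrees do not increase, so Theorem~\ref{th:fulton} gives
\[
em\le I_0\big(F|_\Pi,(H-TF)|_\Pi\big)=I_0(F|_\Pi,H|_\Pi)\le\deg F\cdot\deg H .\qedhere
\]
\end{proof}

\end{document}
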